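\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\gap}{\textup{\texttt{KKT-gap}}}
\newcommand{\ol}{\overline{\lambda}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\kmin}{k_{\min}}
\newcommand{\kmax}{k_{\max}}

\title{Convergence of Feedback Linearization for Constrained Optimization via the Normal Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback linearization (FL) solves a constrained optimization problem by using the Lagrange multiplier to impose linear dynamics on the constraint violation. For equality constraints, Zhang, Raghunathan, Shamma and Li proved global convergence rates to first-order Karush-Kuhn-Tucker (KKT) points, with and without momentum. In this paper, we derive both results from the normal equation of a least-squares problem, with the same or better constants. Without momentum, the proof integrates one identity that holds for every controller. With momentum, it replaces seven separate differentiations by one. We also show that a last-iterate claim in the first result is false as printed, and we prove a corrected version.
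\end{abstract}

\section{Introduction}

A constrained optimization problem can be treated as a control problem in which the multiplier is the input and the constraint violation is the output \cite{cerone}. Feedback linearization (FL) chooses the input so that the output obeys a stable linear equation. The design needs no convexity, and the closed loop belongs to a well-studied family of corrected projected gradient flows \cite{yamashita,schropp,feppon,schechtman}.

The main theorem of Zhang, Raghunathan, Shamma and Li \cite[Theorem 1]{zhang} says that FL finds an $\epsilon$-KKT point of a nonconvex equality-constrained problem in time $O(\epsilon^{-2})$. Their other main result for this problem \cite[Theorem 5]{zhang} gives the same rate with momentum. The first proof substitutes the controller into the derivative of the objective, introduces a weighted projection matrix, differentiates a nonsmooth penalty, and converts the projected gradient back into a KKT residual. The second differentiates seven scalar quantities and combines the results.

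Two questions arise. The first is how much of this computation is needed. The second is which properties of the controller are responsible for convergence.

\paragraph{Our contributions.} We answer both by starting from the fact that a least-squares residual is orthogonal to the constraint gradients.
\begin{enumerate}
\item We prove \cite[Theorem 1]{zhang} by integrating an identity in which the control input does not appear. No projection matrix is formed and no penalty is differentiated (Section \ref{sec:fl}).
\item We prove \cite[Theorem 5]{zhang} with one Lyapunov derivative, by expressing its merit function through Fletcher's augmented Lagrangian. The same expression shows that the merit function is bounded below, a fact used without proof in \cite{zhang} (Section \ref{sec:mom}).
\item We give counterexamples to the parts of the printed statements that cannot be proved. Apart from misprints, the only such part is the claim in \cite[Theorem 1]{zhang} that the KKT-gap tends to zero. We prove it under uniform continuity of the derivatives (Remarks \ref{rmk:one} and \ref{rmk:two}).
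\end{enumerate}
Appendix \ref{apdx:lit} compares our arguments with the closest earlier proofs and credits the ideas we borrow.

\paragraph{Notations:} The Jacobian of a map $h$ is $J_h$. The Euclidean norm and its operator norm are both written $\|\cdot\|$. Arguments are dropped when they are clear. Along a trajectory, $f(t)$ stands for $f(x(t))$ and $\dot f$ for its time derivative, and likewise for other functions of the state. The time horizon is $\tau>0$.

\section{Feedback Linearization (FL) for equality constraints}

\paragraph{The problem.} Given differentiable $f:\bR^n\to\bR$ and $h:\bR^n\to\bR^m$, we minimize $f(x)$ subject to $h(x)=0$. Progress is measured by
\[
\gap(x,\lambda):=\max\{\|\nabla f(x)+J_h(x)^\top\lambda\|,\ \|h(x)\|_\infty\}.
\]

\paragraph{The FL dynamics \cite{cerone,zhang}.} Let $T(x)$ be a symmetric matrix, Borel measurable in $x$, with $\lmin I\preceq T(x)\preceq\lmax I$ and $\lmin>0$. Put $A:=J_hTJ_h^\top$. For a gain matrix $K$, the plant and the controller are
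\begin{align}
\dot x&=-Tg,\qquad g:=\nabla f+J_h^\top\lambda, \label{eq:plant}\\
\lambda&=-A^{-1}(J_hT\nabla f-Kh). \label{eq:control}
\end{align}
A trajectory is any locally absolutely continuous curve on $[0,\infty)$ that satisfies the dynamics almost everywhere. The least-squares multiplier and its residual are
\[
\ol:=-A^{-1}J_hT\nabla f,\qquad r:=\nabla f+J_h^\top\ol .
\]
Thus $\gap(x,\ol)=\max\{\|r\|,\|h\|_\infty\}$, and the definition of $\ol$ is exactly the \emph{normal equation}
\begin{equation}\label{eq:normal}
J_hTr=0.
\end{equation}

\section{FL control method: Convergence}\label{sec:fl}

We work under the three assumptions of \cite[Theorem 1]{zhang}. Each is imposed at every $x\in\bR^n$.

\begin{assump}\label{as:M}
$\|\nabla f(x)\|<M$ and $\|J_h(x)\|<M$.
\end{assump}
\begin{assump}\label{as:f}
$f(x)\ge f_{\min}$.
\end{assump}
\begin{assump}\label{as:D}
$J_h(x)J_h(x)^\top$ is invertible and $(J_h(x)J_h(x)^\top)^{-1}\prec D^2I$, where $D>0$.
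\end{assump}

\begin{theorem}[{cf.\ \cite[Theorem 1]{zhang}}]\label{thm:fl}
Suppose that Assumptions \ref{as:M}--\ref{as:D} hold and that $K=\mathrm{diag}(k_1,\dots,k_m)$ with all $k_i>0$. Set
\[
C:=\frac{\lmax}{\lmin}(MD)^2,\qquad \ell(x):=f(x)+C\sum_{i=1}^m|h_i(x)|.
\]
Every trajectory of \eqref{eq:plant}--\eqref{eq:control} has the following properties.
\begin{enumerate}
\item $h_i(x(t))=e^{-k_it}h_i(x(0))$. In particular, each $h_i$ keeps its sign and decays exponentially.
\item $\ell(x(t))$ is non-increasing.
\item $\int_0^\tau\|r\|^2dt\le\big(\ell(x(0))-\ell(x(\tau))\big)/\lmin$, and $\lambda(t)-\ol(t)\to0$ as $t\to\infty$.
\item (Convergence rate)
\[
\inf_{0\le t\le\tau}\gap(x(t),\ol(t))\le
\max\left\{\sqrt{\frac{2\,(\ell(x(0))-f_{\min})}{\lmin\,\tau}},\ \max_i|h_i(x(0))|e^{-k_i\tau/2}\right\}.
\]
\item (Asymptotic convergence) For each $\epsilon>0$, both $\gap(x(t),\ol(t))$ and $\gap(x(t),\lambda(t))$ are at most $\epsilon$ outside a set of times of finite measure. Both tend to zero if $\nabla f$ and $J_h$ are uniformly continuous on $\{x(t):t\ge0\}$.
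\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{apdx:fl}. Its idea is that the input moves $x$ only along the columns of $TJ_h^\top$, and by \eqref{eq:normal} these are orthogonal to $r$. So $r^\top\dot x$ does not depend on the input:
\begin{equation}\label{eq:key}
\boxed{\ \dot f+\ol^\top\dot h=r^\top\dot x=-r^\top Tr.\ }
\end{equation}
The integral of $\|r\|^2$ is therefore bounded in terms of the drop in $f$ and the distance travelled by $h$. The penalty in $\ell$ is $C$ times the $\ell_1$ distance that $h$ has left to travel.

\begin{rmk}[Comparison with the printed statement]\label{rmk:one}
Statements 1--4 have the hypotheses and constants of \cite[Theorem 1]{zhang}. We have only restored a missing absolute value in the last term of Statement 4. In \cite{zhang}, the two limits in Statement 5 are asserted under Assumptions \ref{as:M}--\ref{as:D} alone. That assertion is false even for smooth data (Example \ref{ex:limit}). Our additional hypothesis holds if $\nabla f$ and $J_h$ are Lipschitz, or if they are continuous and the trajectory is bounded.
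\end{rmk}

\begin{rmk}[Other controllers]
Since \eqref{eq:key} holds for every input and $\|\ol\|\le C$ (Lemma \ref{lem:normal}), every trajectory of the plant \eqref{eq:plant} satisfies
\[
\lmin\int_0^\infty\|r\|^2dt\le f(x(0))-f_{\min}+C\int_0^\infty\|\dot h\|\,dt .
\]
Averaging over $[\tau/2,\tau]$ gives the rate $O(1/\sqrt\tau)$ whenever $h$ and $\dot h$ decay exponentially. This covers every $K$ for which $-K$ is Hurwitz. It also covers the proportional-integral law of \cite[Remark 2]{zhang}, with stabilizing gains and exact inversion of $A$.
\end{rmk}

\section{Momentum for Constrained Optimization}\label{sec:mom}

In this section $T=I$, and $K$ is symmetric positive definite with extreme eigenvalues $\kmin$ and $\kmax$. With $g$ and $\lambda$ as in \eqref{eq:plant}--\eqref{eq:control}, the FL-momentum dynamics of \cite{zhang} is
\begin{equation}\label{eq:mom}
\dot x=z,\qquad \dot z=-\alpha z-g .
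\end{equation}
The next assumption combines Assumptions 5 and 6 of \cite{zhang}.

\begin{assump}\label{as:smooth}
The maps $f$ and $h$ have bounded derivatives of orders one to three, and on $\bR^n$
\[
\|\nabla^2f\|\le L_f,\qquad \|J_{\ol}\|\le L_1,\qquad \|\nabla^2(\ol^\top h)\|\le L_2,\qquad
\Big\|\sum_{i=1}^m h_i\nabla^2h_i\Big\|\le\bar H .
\]
\end{assump}

\begin{theorem}[{cf.\ \cite[Theorem 5]{zhang}}]\label{thm:mom}
Suppose that Assumptions \ref{as:M}--\ref{as:smooth} hold, and that $a_1,a_2,\alpha>0$ satisfy
\[
a_2\ge a_1\frac{4\kmax L_1D+L_1^2}{\kmin},\qquad
\alpha\ge\underbrace{a_1(L_f+L_2)+a_2(M^2+\bar H)}_{=:B}+\underbrace{\frac1{a_1}+\frac{2\kmax D^2}{a_2}}_{=:c}+1 .
\]
For $\theta\in[\frac12,1]$, define
\[
\Phi:=a_1\big(f+\ol^\top h\big)+\frac{a_2}{2}\|h\|^2,\qquad
\ell_\theta(x,z):=\alpha\Phi(x)+\nabla\Phi(x)^\top z+\theta\|z\|^2 .
\]
Then $\ell_{\min}:=\inf\ell_\theta$ is finite, and every trajectory of \eqref{eq:mom} has the following properties.
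\begin{enumerate}
\item $\ell_\theta(x(t),z(t))$ is non-increasing.
\item $\displaystyle\int_0^\tau\Big(\frac{a_2\kmin}{4}\|h\|^2+\frac{a_1}{4}\|r\|^2\Big)dt\le\ell_\theta(x(0),z(0))-\ell_{\min}$.
\item (Convergence rate and asymptotic convergence)
\[
\inf_{0\le t\le\tau}\gap(x(t),\ol(t))\le
\sqrt{\frac{\ell_\theta(x(0),z(0))-\ell_{\min}}{\min\{a_2\kmin/4,\ a_1/4\}\,\tau}},
\]
and both $\gap(x(t),\ol(t))$ and $\gap(x(t),\lambda(t))$ tend to zero.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{apdx:mom}. The function $\Phi/a_1$ is Fletcher's augmented Lagrangian \cite{fletcher}, and the normal equation makes $-g$ a descent direction for it. After that, the argument is the one for an unconstrained heavy ball.

\begin{rmk}[Comparison with the printed statement]\label{rmk:two}
Expanding $\nabla\Phi$ shows that $\theta=1$ gives the merit function printed in \cite[Theorem 5]{zhang}. The function actually differentiated in its proof has $\theta=\frac12$. We cover both, and we improve $a_2\kmin/8$ to $a_2\kmin/4$. We list Assumption \ref{as:D}, which is used there through $D$, and we correct three misprints to the quantities that the proof in \cite{zhang} requires.
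\begin{itemize}
\item The lower bound on $a_2$ is printed with $L_2D$ in place of $L_1D$. With that bound the theorem is false (Example \ref{ex:L2}).
\item The definition of $L_2$ is printed with $J_h^\top\lambda$ in place of $J_h^\top\ol$.
\item The matrix $\sum_ih_i\nabla^2h_i$ is printed as $[h^\top\nabla^2h_i]_{i=1}^n$, which is undefined for $m\ne n$.
\end{itemize}
\end{rmk}

\section{Conclusion}

Both nonconvex convergence theorems for equality-constrained FL follow from the normal equation. Without momentum, it removes the input from the dissipation identity, so the controller only has to bring $h$ to zero along a path of finite length. With momentum, it reduces the analysis to a descent inequality for Fletcher's function.

The limitations of \cite{zhang} persist. We need a uniform constraint qualification, and the rate with momentum is of the same order as the rate without it. We have not revisited the results of \cite{zhang} on inequality constraints, strongly convex problems or sequential quadratic programming (SQP).

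\begin{thebibliography}{99}
\bibitem{cerone} V. Cerone, S. Fosson, S. Pirrera and D. Regruto. A new framework for constrained optimization via feedback control of Lagrange multipliers. \emph{IEEE Trans. Automat. Control} 70(11):7141--7156, 2025.
\bibitem{feppon} F. Feppon, G. Allaire and C. Dapogny. Null space gradient flows for constrained optimization with applications to shape optimization. \emph{ESAIM: COCV} 26:90, 2020.
\bibitem{fletcher} R. Fletcher. A class of methods for nonlinear programming with termination and convergence properties. In \emph{Integer and Nonlinear Programming}, North-Holland, 1970.
\bibitem{ghadimi} E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. \emph{European Control Conference}, 2015.
\bibitem{geb} F. Goyens, A. Eftekhari and N. Boumal. Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian. arXiv:2204.01448, 2022.
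\bibitem{goyens} F. Goyens and F. Feppon. The Riemannian landing method: from projected gradient flows to SQP. arXiv:2603.24309, 2026.
\bibitem{haraux} A. Haraux and M. A. Jendoubi. Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. \emph{J. Differential Equations} 144:313--320, 1998.
\bibitem{lu} B. Lu, R. Zhang, C. Mou, N. Li and G. Lin. AdamFLIP: adaptive momentum feedback linearization optimization for hard constrained PINN training. arXiv:2605.08408, 2026.
\bibitem{schechtman} S. Schechtman, D. Tiapkin, M. Muehlebach and \'E. Moulines. Orthogonal directions constrained gradient method: from non-linear equality constraints to Stiefel manifold. \emph{COLT}, 2023. arXiv:2303.09261.
\bibitem{schropp} J. Schropp and I. Singer. A dynamical systems approach to constrained minimization. \emph{Numer. Funct. Anal. Optim.} 21:537--551, 2000.
\bibitem{vary} S. Vary, P. Ablin, B. Gao and P.-A. Absil. Optimization without retraction on the random generalized Stiefel manifold. \emph{ICML}, 2024. arXiv:2405.01702.
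\bibitem{wang} Q. Wang, C. Piermarini, Y. Zhu and F. E. Curtis. Projected stochastic momentum methods for nonlinear equality-constrained optimization for machine learning. arXiv:2601.11795, 2026.
\bibitem{yamashita} H. Yamashita. A differential equation approach to nonlinear programming. \emph{Math. Program.} 18:155--168, 1980.
\bibitem{zhang} R. Zhang, A. Raghunathan, J. Shamma and N. Li. Constrained optimization from a control perspective via feedback linearization. \emph{NeurIPS}, 2025. arXiv:2503.12665.
\end{thebibliography}

\appendix

\section{Related Literature}\label{apdx:lit}

\paragraph{Projected gradient flows.} Least-squares multipliers and the orthogonal splitting of the velocity into tangent and normal parts are classical \cite{yamashita,schropp}. Goyens and Feppon \cite{goyens} trace their history. The idea of treating the normal part as an integrable perturbation of the descent of $f$ appears in the analysis of null space flows \cite{feppon}.

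The shortest earlier proof of a comparable rate that we know is that of Schechtman et al.\ \cite[Theorem 2]{schechtman}. It allows more general normal terms, but it uses the Euclidean metric and assumes that a sublevel set of $\|h\|$ is compact, so it does not give Theorem \ref{thm:fl}. It expands the vector field through a pseudoinverse, estimates the cross term $(\dot x+\nabla f)^\top\dot x$ by a supremum over the compact set, and differentiates an exact penalty. Identity \eqref{eq:key} replaces these three steps. That proof and the proof of \cite[Theorem 1]{zhang} are already elementary, so our saving is smaller for Theorem \ref{thm:fl} than for Theorem \ref{thm:mom}.

The merit functions, the bound on $\ol$ and the averaging over $[\tau/2,\tau]$ come from \cite{zhang}. Our arguments for the limits are variants of Barbalat's lemma.

\paragraph{Fletcher's function and momentum.} Fletcher's function \cite{fletcher} is used for complexity bounds in \cite{geb}. Vary et al.\ \cite{vary} use it as a merit function for landing methods without momentum, and our Lemma \ref{lem:descent} is the FL analogue of their descent estimate. A cross term between gradient and velocity is standard in Lyapunov functions for damped second-order systems \cite{haraux}. The point $x+z/\alpha$ is the continuous form of the shifted heavy-ball iterate in \cite{ghadimi}. Our contribution is to recognize the merit function of \cite{zhang} as a combination of these objects and to use this to shorten the proof. The recent analyses \cite{lu,wang} concern different, discrete-time momentum methods.

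\section{Proof of Theorem \ref{thm:fl}}\label{apdx:fl}

We first record the linear algebra shared by both proofs.

\begin{lemma}\label{lem:normal}
Under Assumptions \ref{as:M} and \ref{as:D}, we have $\|A^{-1}\|\le D^2/\lmin$ and $\|\ol\|\le C$. For every $\lambda\in\bR^m$, the vector $g=\nabla f+J_h^\top\lambda$ satisfies
\begin{equation}\label{eq:orth}
r^\top Tg=r^\top Tr,\qquad g^\top Tg=r^\top Tr+(\lambda-\ol)^\top A(\lambda-\ol).
\end{equation}
For the controller \eqref{eq:control}, $\lambda-\ol=A^{-1}Kh$ and $J_hTg=Kh$.
\end{lemma}

\begin{proof}
The bounds follow from $A\succeq\lmin D^{-2}I$ and $\|J_hT\nabla f\|\le\lmax M^2$. For the identities, write $g=r+J_h^\top(\lambda-\ol)$ and use $J_hTr=0$.
\end{proof}

\begin{proof}[Proof of Statements 1--4]
Since $f$ and $h$ are Lipschitz, they are locally absolutely continuous along the trajectory. Lemma \ref{lem:normal} gives $\dot h=-J_hTg=-Kh$. This proves Statement 1 and shows that $\lambda-\ol=A^{-1}Kh\to0$.

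The chain rule and \eqref{eq:orth} give $\dot f+\ol^\top\dot h=r^\top\dot x=-r^\top Tr$. Integrating over $[s,t]$ and using $\|\ol\|\le C$, we get
\[
\lmin\int_s^t\|r\|^2\ \le\ f(s)-f(t)+C\sum_i\int_s^t|\dot h_i|\ =\ \ell(s)-\ell(t),
\]
where the equality holds because each $h_i$ moves monotonically toward zero. This proves Statements 2 and 3.

As $\ell\ge f_{\min}$, some $t\in[\tau/2,\tau]$ has $\|r(t)\|^2\le2(\ell(x(0))-f_{\min})/(\lmin\tau)$. At that time $|h_i(t)|\le|h_i(x(0))|e^{-k_i\tau/2}$, which proves Statement 4.
\end{proof}

\begin{proof}[Proof of Statement 5]
The two gaps differ by at most $M\|\lambda-\ol\|\to0$, and $h\to0$, so only $\|r\|$ has to be considered. The first claim follows from $\int_0^\infty\|r\|^2<\infty$.

For the second claim, $\lambda$ and hence $\dot x$ are bounded, so $\nabla f$ and $J_h$ are uniformly continuous functions of time. Given $\epsilon>0$, there is thus a $\delta>0$ such that, for all $t$ and all $s\in[t,t+\delta]$,
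\[
\sqrt{\lmin/\lmax}\,\|r(t)\|\le\|\nabla f(t)+J_h(t)^\top\ol(s)\|\le\|r(s)\|+\epsilon .
\]
The left inequality is the second identity of \eqref{eq:orth} at $x(t)$ with multiplier $\ol(s)$. The right one uses $\|\ol(s)\|\le C$. Finally, $\inf_{s\in[t,t+\delta]}\|r(s)\|^2\le\delta^{-1}\int_t^\infty\|r\|^2\to0$. Since $\epsilon$ is arbitrary, $r(t)\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:mom}}\label{apdx:mom}

Put $W:=\frac12\big(a_1\|r\|^2+a_2h^\top Kh\big)$. The following estimate does not involve the dynamics.

\begin{lemma}\label{lem:descent}
Under the hypotheses of Theorem \ref{thm:mom}, $\|g\|^2\le2cW$ and $\nabla\Phi^\top g\ge W$.
\end{lemma}

\begin{proof}
With $T=I$, Lemma \ref{lem:normal} gives $r^\top g=\|r\|^2$, $J_hg=Kh$ and $\|g\|^2\le\|r\|^2+D^2\|Kh\|^2$. The first claim follows because $\|Kh\|^2\le\kmax h^\top Kh$. Next, $\nabla\Phi=a_1r+a_2J_h^\top h+a_1J_{\ol}^\top h$, so
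\[
\nabla\Phi^\top g\ge2W-a_1L_1\|h\|\|g\| .
\]
By $\|g\|\le\|r\|+D\kmax\|h\|$, Young's inequality and the condition on $a_2$,
\[
a_1L_1\|h\|\|g\|\le\frac{a_1}{2}\|r\|^2+\frac{a_1}{2}\big(L_1^2+2\kmax L_1D\big)\|h\|^2\le W. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mom}]
The Hessian of $\frac12\|h\|^2$ is $J_h^\top J_h+\sum_ih_i\nabla^2h_i$, so $\|\nabla^2\Phi\|\le B$. Lemma \ref{lem:descent} gives $-z^\top g\le c\|z\|^2+\|g\|^2/(4c)\le c\|z\|^2+W/2$. Since $2\theta(\alpha-c)\ge B+1$, along \eqref{eq:mom} we have
\begin{equation}\label{eq:lyap}
\dot\ell_\theta=z^\top\nabla^2\Phi\,z-\nabla\Phi^\top g-2\theta\big(\alpha\|z\|^2+z^\top g\big)\le-\|z\|^2-(1-\theta)W .
\end{equation}
This proves Statement 1.

Since $B\le\alpha$, Taylor's theorem gives $\ell_\theta(x,z)\ge\alpha\Phi(x+z/\alpha)$, with equality at $z=0$. Hence $\ell_{\min}=\alpha\inf\Phi$ for every $\theta$. This is finite, because completing the square in $h$ gives $\Phi\ge a_1f_{\min}-a_1^2C^2/(2a_2)$. Integrating \eqref{eq:lyap} for $\ell_{1/2}$ and using $\ell_{1/2}\le\ell_\theta$, we get
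\[
\int_0^\infty\Big(\|z\|^2+\frac W2\Big)dt\le\ell_\theta(x(0),z(0))-\ell_{\min}.
\]
This proves Statement 2, and averaging over $[0,\tau]$ gives the rate in Statement 3.

For the limits, let $w:=(r,h)$. The last display shows that $w$ and $z$ are square integrable in time. So is $\dot w=J_wz$, because $J_h$ and $J_r=\nabla^2f+\sum_i\ol_i\nabla^2h_i+J_h^\top J_{\ol}$ are bounded. Thus $\|w\|^2$ and its derivative are both integrable, which forces $w\to0$. Then also $\|g\|^2\le2cW\to0$, so both gaps tend to zero.
\end{proof}

\section{Counterexamples}

These examples justify our departures from the printed statements. The proofs above do not use them.

\begin{example}[The KKT-gap need not tend to zero]\label{ex:limit}
Let $\varphi(u):=\sum_{j\ge1}e^{-j^4(u-j)^2}$. The series and all its derivatives converge locally uniformly, so $\varphi$ is smooth. Moreover,
\[
0<\varphi(u)\le\sum_{j\in\mathbb Z}e^{-(u-j)^2}\le1+\sqrt\pi,\qquad
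\int_{\bR}\varphi=\sqrt\pi\sum_{j\ge1}j^{-2}<\infty .
\]
On $\bR^2$ take $f(u,v)=\int_u^\infty\varphi$, $h(u,v)=v$, $T=I$ and $K=1$. Assumptions \ref{as:M}--\ref{as:D} hold with $M=3$, $f_{\min}=0$ and $D=2$. The trajectory from the origin has $v=0$ and $\dot u=\varphi(u)$. As $\varphi$ is continuous, positive and bounded, $u$ reaches each positive integer $j$ at some time $t_j$, and $t_j\to\infty$. For every multiplier $\lambda$, we have $\gap(x(t_j),\lambda)\ge\varphi(j)\ge1$.
\end{example}

\begin{example}[The absolute value is needed]
Take $n=m=1$, $f=f_{\min}=0$, $h(x)=x$, $T=1$, $M=D=2$, $K=1/\tau$ and $x(0)=-1$. The smallest gap on $[0,\tau]$ is $1/e$. Without the absolute value in its last term, Statement 4 of Theorem \ref{thm:fl} would bound this by $\sqrt{32/\tau}$, which fails for large $\tau$.
\end{example}

\begin{example}[The condition on $a_2$ needs $L_1$]\label{ex:L2}
For small $\epsilon>0$, take $n=m=1$, $f(x)=-e^{-x^2/2}$, $h(x)=\epsilon^2x$ and $K=1/\epsilon$. Then $\ol=-f'/\epsilon^2$ and $g=x/\epsilon$. The assumptions hold with $D=2\epsilon^{-2}$, $L_1=\epsilon^{-2}$ and $L_2=2/\epsilon$, under either reading of $L_2$ in Remark \ref{rmk:two}. The printed condition allows $a_1=1$ and $a_2=4L_2D+L_1^2/K=17\epsilon^{-3}$. With these values,
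\[
\Phi=f-xf'+\tfrac{17}{2}\epsilon x^2,\qquad \Phi'(0)=0,\qquad \Phi''(0)=17\epsilon-1<0 .
\]
For any $\alpha>0$, the dynamics $\ddot x+\alpha\dot x+x/\epsilon=0$ drives $(x,z)$ to the origin. Starting from $(x_0,0)$ with $x_0\ne0$ small, $\ell_\theta$ begins at $\alpha\Phi(x_0)$ and tends to the larger value $\alpha\Phi(0)$. So it is not non-increasing.
\end{example}

\end{document}
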